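\documentclass[a4paper,10pt]{article}
\usepackage[english]{babel}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\NN}{\mathbb N}
\newcommand{\spP}{\mathbb P}
\newcommand{\VV}{\mathcal V}
\newcommand{\WW}{\mathcal W}
\newcommand{\e}{\textup{e}}
\newcommand{\ii}{\textup{i}}
\newcommand{\fm}{\mathsf m}
\newcommand{\fc}{\mathsf c}
\newcommand{\fk}{\mathsf k}
\newcommand{\fe}{\mathsf e}
\newcommand{\sym}{\mathfrak S}
\newcommand{\bftheta}{{\boldsymbol\theta}}
\newcommand{\bnu}{{\boldsymbol\nu}}
\newcommand{\btau}{{\boldsymbol\tau}}
\newcommand{\kk}{{\boldsymbol k}}
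\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks[1]

\begin{document}

\title{A stable square collocation method in any dimension based on generalized B-splines with high smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a square isogeometric collocation method with $C^{p-1}$ tensor-product splines and prove its $H^1$-stability and convergence, in any dimension, for uniquely solvable Dirichlet problems for second order strongly elliptic systems with $C^1$ leading coefficients on a single patch. The knots are uniform and the points are the Greville abscissae, except for one sufficiently long element and $p$ points at each end. The result holds on fine enough meshes, for polynomial and nested generalized B-splines of degree $p\ge3$ and for non-nested hyperbolic ones of degree $p\ge4$. Non-nested trigonometric splines need a further condition on the coefficients. For scalar equations this condition is sharp, up to the borderline case, when all mesh aspect ratios are allowed. Along the way we settle the question of positivity of the non-nested spectral symbol and two conjectures of Roman.
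\end{abstract}

\section{Introduction}

Isogeometric collocation \cite{ABHRS} imposes a differential equation at one point per degree of freedom of a smooth spline space, and so needs no quadrature. Its drawback is the lack of an energy identity. The analysis in \cite{ABHRS} is one-dimensional. In several dimensions, convergence for smooth splines of arbitrary degree is known for periodic problems \cite{AS,CM}. With a boundary there are results for quadratic and cubic schemes under restrictions on the operator \cite{Christara,HVR}, for $C^1$ splines at Gauss points \cite{Bialecki}, and under an assumption of stability \cite{LHX}. The orders $p-1$ for odd $p$ and $p$ for even $p$ that are observed at the Greville points are documented in \cite{MST}.

A second line of work describes the collocation matrices through their spectral symbol. For polynomial B-splines the symbol was computed and shown to be non-negative in \cite{DGMSS16}, and it was used to design solvers in \cite{DGMSS15}. Roman \cite{Roman} computed it for hyperbolic and trigonometric generalized B-splines (GB-splines). With a fixed phase (the \emph{nested} case) the polynomial symbol reappears. With a phase proportional to the number of elements (the \emph{non-nested} case) a new symbol arises. Its positivity is left open in \cite{Roman}, where it is singled out as important for solving the linear systems safely. However, a symbol does not see the boundary rows. Even when it is positive, it does not say that the matrices are invertible, nor that the method converges.

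In this paper we decide when the symbol is positive, and we build a boundary closure that turns positivity into stability. The hyperbolic symbol is positive away from the origin for every degree $p\ge2$ and every phase. The trigonometric one can change sign, and we find the threshold (Theorem~\ref{th:symbol}). We also prove Conjectures 5.4 and 6.5 of \cite{Roman} (Corollary~\ref{cor:conj}).

The main result is Theorem~\ref{th:main}. In each direction we merge the first and the last few elements of a uniform mesh into one polynomial element, and we move $p$ collocation points at each end. The system remains square, and each equation is still the differential equation at a point. In any dimension, and on fine enough meshes, this method is $H^1$-stable and convergent for every uniquely solvable Dirichlet problem for a strongly elliptic second order system with $C^1$ leading coefficients. Mixed derivatives, $C^2$ geometry maps and linear elasticity are included. The degree is any $p\ge3$ for polynomial and nested splines, where smooth solutions are approximated with the orders quoted above. It is any $p\ge4$ for non-nested splines, where our bound is two orders lower and the trigonometric case needs the threshold condition. To our knowledge, even for polynomial splines, this is the first stability proof for a square collocation method with maximally smooth splines of arbitrarily high degree on a multidimensional domain with boundary. Beyond the trigonometric threshold, for suitable mesh aspect ratios, no boundary closure is stable (Theorem~\ref{th:unstable}).

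The result has limits. The number of merged elements is independent of the mesh size, but it depends on the degree, the direction and the operator, and we do not give a numerical value for it. The constants depend on $p$. We make no stability claim for the unmodified Greville scheme on open uniform knots.

The proof uses summation by parts \cite{KS}, with the compatibility between first and second derivatives that is known to control mixed terms in finite differences \cite{DZ}. It also uses the Gauss--Lobatto interface equation of spectral elements \cite{CHQZ}. The new ingredient is that, inside a space of maximal smoothness, this interface equation can be imitated by one ordinary collocation point. The position of that point is dictated by a Wiener--Hopf factorization of the symbol.

Section~\ref{sec:card} recalls cardinal GB-splines, and Section~\ref{sec:symbols} studies their univariate symbols. Section~\ref{sec:1D} constructs the closure in one variable. Section~\ref{sec:mD} contains the multivariate theorems, and Section~\ref{sec:concl} draws conclusions.

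\section{Cardinal GB-splines}\label{sec:card}

We describe all the section spaces by one parameter $s>-\pi^2$:
$$\spP_p^s:=\ker\Bigl[\Bigl(\frac{\rm d}{{\rm d}x}\Bigr)^{p-1}\Bigl(\frac{{\rm d}^2}{{\rm d}x^2}-s\Bigr)\Bigr].$$
The choices $s=\alpha^2$, $s=0$ and $s=-\alpha^2$ give the hyperbolic, polynomial and trigonometric spaces of phase $\alpha$. Formulas are understood by continuity at removable singularities.

\begin{definition}
Let $\phi_1$ be proportional to $\sinh(\sqrt s\,x)/\sqrt s$ on $[0,1]$, symmetric about $1$, zero outside $[0,2]$, and of integral one. The cardinal GB-spline of degree $p\ge2$ is $\phi_p:=\phi_{p-1}*\chi_{[0,1)}$. We put
$$\tilde\phi_p(x):=\phi_p\Bigl(x+\frac{p+1}2\Bigr),\qquad \xi_j:=j+\frac{p+1}2 .$$
\end{definition}

We use the following standard properties; see \cite[Sections 3--5]{Roman}.
\begin{itemize}
\item $\phi_p$ is of class $C^{p-1}$, positive on $(0,p+1)$, zero elsewhere, and depends smoothly on $s$. The function $\tilde\phi_p$ is even.
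\item On any interval with integer endpoints, the non-vanishing translates $\phi_p(\cdot-j)$ form a basis of the $C^{p-1}$ splines with integer knots and sections in $\spP_p^s$.
\item For $p\ge2$, $\phi_p'=\phi_{p-1}-\phi_{p-1}(\cdot-1)$ and $\sum_j\phi_p(\cdot-j)=1$.
\item The Fourier transform of $\tilde\phi_p$ is
\begin{equation}\label{eq:wp}
w_p(\eta)=\frac{s}{\cosh\sqrt s-1}\;\frac{\cosh\sqrt s-\cos\eta}{\eta^2+s}\Bigl(\frac{\sin(\eta/2)}{\eta/2}\Bigr)^{p-1}.
\end{equation}
\end{itemize}
At the points $2\pi k\ne0$, $w_p$ vanishes to order $p-1$, and to order $p+1$ if $s=0$. Poisson summation therefore gives, for polynomials $Q$,
\begin{equation}\label{eq:repro}
\sum_jQ(\xi_j)\phi_p(\cdot-j)=\tilde\phi_p*Q\qquad\text{if }\deg Q\le p-2,\ \text{ or if } s=0 \text{ and }\deg Q\le p .
\end{equation}
In particular $\sum_j\xi_j\phi_p(x-j)=x$ for $p\ge3$.

\section{Symbols}\label{sec:symbols}

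\subsection{Definitions and equivalent forms}

Let $E_\theta(x):=\sum_k\e^{\ii k\theta}\tilde\phi_p(x-k)$. The symbols of \cite{Roman} are the real trigonometric polynomials
$$h_p(\theta):=E_\theta(0),\qquad g_p(\theta):=\ii E_\theta'(0),\qquad f_p(\theta):=-E_\theta''(0),$$
the last two for $p\ge2$. The functions $h_p,f_p$ are even and $g_p$ is odd. With $\eta_k:=\theta+2\pi k$, Poisson summation gives
\begin{equation}\label{eq:alias}
h_p=\sum_kw_p(\eta_k),\qquad g_p=-\sum_k\eta_kw_p(\eta_k),\qquad f_p=\sum_k\eta_k^2w_p(\eta_k),
\end{equation}
the first for $p\ge1$ and the others for $p\ge3$. For $p\ge3$ the recurrence for derivatives gives
\begin{equation}\label{eq:factor}
f_p=(2-2\cos\theta)h_{p-2},\qquad g_p^2=(2-2\cos\theta)|\hat g_p|^2,\qquad \hat g_p(\theta):=\sum_k\phi_{p-1}(\xi_k)\e^{-\ii k\theta}.
\end{equation}
Moreover $h_p(0)=1$ if $p\ge2$ or $s=0$, and $g_p'(0)=-1$ if $p\ge3$ or $s=0$.

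For $0<\theta\le\pi$ put $t:=\theta/(2\pi)$ and $b:=s/(4\pi^2)>-1/4$. If $t^2+b\ne0$, then \eqref{eq:wp} reads
\begin{equation}\label{eq:vk}
w_p(\eta_k)=\Gamma v_k,\qquad v_k:=(-1)^{k(p-1)}W(t+k),\qquad W(y):=\frac{y^{1-p}}{y^2+b},
\end{equation}
where $\Gamma$ does not depend on $k$ and has the sign of $t^2+b$. For odd $p$ we have $v_k>0$ whenever $k\neq0$. For even $p$,
\begin{equation}\label{eq:even}
v_k=(-1)^kW(k+t)\quad(k\ge0),\qquad v_{-k}=(-1)^{k-1}W(k-t)\quad(k\ge1).
\end{equation}
On $(y_0,\infty)$, with $y_0:=\sqrt{\max(-b,0)}<1/2$, the function $W$ is positive, decreasing and convex.

\subsection{Bounds for $f_p$ and $h_p$}

The first part of the next proof is a version of a classical argument on Euler--Frobenius polynomials \cite{Micchelli,Schoenberg}.

\begin{lemma}\label{lem:h}
For $p\ge1$ and $s>-\pi^2$, the function $h_p$ is non-increasing on $[0,\pi]$, and $h_p(\pi)\ge w_p(\pi)>0$.
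\end{lemma}
\begin{proof}
The function $h_1$ is constant. Let $p\ge2$, and let $z\ne0$ be a zero of $\sum_k\tilde\phi_p(k)z^k$; note that $z\ne1$. Choose a complex number $\zeta$ such that none of the numbers $c_k:=\Re\bigl(\zeta(1-1/z)^{p-1}z^k\bigr)$ vanishes. The function $E(x):=\Re\bigl(\zeta\sum_kz^k\phi_p(x-k)\bigr)$ vanishes at every $\xi_j$. By Rolle's theorem, $E^{(p-1)}=\sum_kc_k\phi_1(\cdot-k)$ has at least $N-O(1)$ zeros in $[0,N]$. On $[k,k+1]$ it has one zero if $c_{k-1}c_k<0$, and none otherwise. So it has at most $N|\arg z|/\pi+O(1)$ zeros in $[0,N]$, and $z$ must be negative. Hence $h_p(\theta)$ is a positive multiple of a product of factors $|1+r\e^{\ii\theta}|$ with $r>0$, and it is non-increasing.

At $\theta=\pi$ we have $\Gamma>0$. If $p$ is odd, all $v_k$ are positive. If $p$ is even, then
$$\sum_{k\ne0}v_k=\sum_{k\ge1}(-1)^{k-1}\bigl[W(k-\tfrac12)-W(k+\tfrac12)\bigr]\ge0$$
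by convexity. In both cases $h_p(\pi)\ge\Gamma v_0=w_p(\pi)$.
\end{proof}

\begin{corollary}\label{cor:conj}
For $s>-\pi^2$ we have $h_p\ge w_p(\pi)$ if $p\ge1$, and $f_p\ge(2-2\cos\theta)w_{p-2}(\pi)$ if $p\ge3$. For $p\ge4$,
$$\frac{f_p(\pi)}{\max f_p}\le C_s\,p^2\Bigl(\frac2\pi\Bigr)^p ,$$
with $C_s$ independent of $p$. Thus Conjectures 5.4 and 6.5 of \cite{Roman} hold.
\end{corollary}
\begin{proof}
The lower bounds follow from Lemma~\ref{lem:h} and \eqref{eq:factor}. From $|w_p(\pi+2\pi k)|\le C_s(2k+1)^{-2}(2/\pi)^{p}$ we get $f_p(\pi)=4h_{p-2}(\pi)\le C_s(2/\pi)^p$. For $p\ge4$, $h_{p-2}$ is a convex combination of the functions $\cos k\theta$ with $|k|\le p/2$. Hence $f_p(1/p)\ge(2-2\cos(1/p))\cos(1/2)$.
\end{proof}

\subsection{The sign of $f_ph_p-g_p^2$}

For $s=0$ the inequality $f_ph_p\ge g_p^2$ is known \cite{DGMSS16}. The general situation is as follows.

\begin{theorem}\label{th:sign}
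For $p\ge2$, $s>-\pi^2$ and $0<\theta\le\pi$, the number $f_p(\theta)h_p(\theta)-g_p(\theta)^2$ has the sign of $\theta^2+s$.
\end{theorem}
\begin{proof}
For $p=2$ put $c:=\cosh(\sqrt s/2)>0$, $X:=1-\cos\theta$ and $\gamma:=s/(2\cosh\sqrt s-2)>0$. The explicit formulas in \cite[Section 5.1]{Roman} are
\begin{equation}\label{eq:p2}
h_2=1-\frac X{2+2c},\qquad f_2=2\gamma cX,\qquad g_2^2=\gamma X(2-X).
\end{equation}
They give $f_2h_2-g_2^2=\gamma X(\cosh\sqrt s-\cos\theta)/(1+c)$, which has the required sign.

Let $p\ge3$. By continuity we may assume $t^2+b\ne0$. From \eqref{eq:alias} and \eqref{eq:vk},
$$f_ph_p-g_p^2=(2\pi\Gamma)^2\mathcal G,\qquad \mathcal G:=\sum_kv_k\sum_kk^2v_k-\Bigl(\sum_kkv_k\Bigr)^2 .$$
It suffices to prove
\begin{equation}\label{eq:two}
\sum_kk^2v_k>0,\qquad\text{and}\qquad \mathcal G>0\ \text{ if }\ t^2+b>0 .
\end{equation}
Indeed, if $t^2+b<0$, then $\sum_kv_k=h_p/\Gamma<0$ by Lemma~\ref{lem:h}, and the first inequality gives $\mathcal G<0$. For odd $p$, \eqref{eq:two} follows from the positivity of the $v_k$ and the Cauchy--Schwarz inequality.

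Let $p\ge4$ be even. With $Y:=y^2+b$ we have
$$y^3W(y)=\frac{y^{4-p}}{Y},\qquad y^4|W'(y)|=y^{4-p}\Bigl(\frac{p+1}{Y}-\frac{2b}{Y^2}\Bigr).$$
Both functions decrease on $(y_0,\infty)$, since $4b<(p+1)Y$. For $0<a<1-y_0$ put
$$I_k(a):=W(k-a)-W(k+a),\qquad \Phi(a):=\sum_{k\ge1}(-1)^{k-1}k^2I_k(a).$$
Writing $I_k$ as an integral of $|W'|$, we get $I_{k+1}(a)\le\bigl(\frac{k+a}{k+1+a}\bigr)^4I_k(a)$. Since $(k+1)^3<k(k+2)^2$, the sequence $k^2I_k(a)$ decreases. Therefore
\begin{equation}\label{eq:Phi}
\Phi(a)\ge I_1(a)-4I_2(a)\ge
\begin{cases}\frac{301}{625}I_1(a),& a\le1/2,\\[2pt] \frac{17}{81}I_1(a),& a<1-y_0.\end{cases}
\end{equation}
By \eqref{eq:even}, $\sum_kk^2v_k=\Phi(t)>0$.

Now assume $t>y_0$. Then \eqref{eq:even} also gives $\sum_k(k+1)^2v_k=\Phi(1-t)$ and
$$\Psi:=\sum_kk(k+1)v_k=\sum_{k\ge1}(-1)^kk(k+1)\bigl[W(k+t)+W(k+1-t)\bigr].$$
Changing the basis $\{1,k\}$ to $\{k,k+1\}$, we find $\mathcal G=\Phi(t)\Phi(1-t)-\Psi^2$. Put $W_*:=W(1+t)$. The terms of the last series decrease in modulus, because $y^3W$ decreases and $(k+1)^3<k(k+2)^2$. Hence $|\Psi|\le4W_*$. The monotonicity of $y^3W$ also gives
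$$I_1(t)\ge\Bigl(\frac{(1+t)^3}{(1-t)^3}-1\Bigr)W_*\ge\frac{6t\,W_*}{(1-t)^3},\qquad I_1(1-t)\ge W(t)-W_*\ge\frac{W_*}{t^3}.$$
Finally $t^2(1-t)^3\le108/3125$, so \eqref{eq:Phi} yields
$$\Phi(t)\Phi(1-t)\ge\frac{301}{625}\cdot\frac{17}{81}\cdot\frac{6\cdot3125}{108}\,W_*^2>17\,W_*^2>\Psi^2 .\qedhere$$
\end{proof}

\begin{definition}
The \emph{defect} of the GB-splines of degree $p\ge2$ and parameter $s$ is
$$\rho_p(s):=1-\inf\Bigl\{\frac{f_p(\theta)h_p(\theta)}{g_p(\theta)^2}:\ 0<\theta<\pi,\ g_p(\theta)\ne0\Bigr\}.$$
\end{definition}

By \eqref{eq:p2}, $\rho_2(s)=1-\cosh(\sqrt s/2)$. For $p\ge3$, \eqref{eq:factor} gives
\begin{equation}\label{eq:rho}
\frac1{1-\rho_p(s)}=\max_\theta\frac{|\hat g_p(\theta)|^2}{h_{p-2}(\theta)h_p(\theta)},
\end{equation}
so $\rho_p$ is continuous and less than $1$. Theorem~\ref{th:sign} and the limit $\theta\to0$ show that
\begin{equation}\label{eq:rhosign}
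0<\rho_p(s)<1\ \text{ if }s<0,\qquad \rho_p(s)\le0\ \text{ if }s\ge0,
\end{equation}
with equality in the last relation if $s=0$ or $p\ge4$.

\section{The 1D setting}\label{sec:1D}

Let $p\ge3$, and let $s$ vary in a compact set $S\subset(-\pi^2,\infty)$. In this section all constants, including those in $O(\cdot)$, depend only on $p$ and $S$. Let $R$ be a large integer, $n\ge5R$ and $M:=n-2R-p$. We use the mesh size as unit of length and work on $[-R,M+p+R]$, an interval of length $n$.

\subsection{The space and the collocation points}

Let $\VV$ consist of the $C^{p-1}$ functions that are polynomials of degree at most $p$ on each of the \emph{end elements} $[-R,0]$ and $[M+p,M+p+R]$, and belong to $\spP_p^s$ on each unit interval in between. Let $\WW$ be the subspace of functions vanishing at both endpoints. For $s=0$, $\VV$ is an ordinary spline space on an open knot vector. Everything below is symmetric under $x\mapsto M+p-x$. We describe the left end, and write ``r.e.''\ for the corresponding terms at the right end.

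For $u\in\WW$ we write
$$P:=u|_{[-R,0]},\qquad u=\sum_{j=-p}^{M+p-1}b_j\phi_p(\cdot-j)\ \text{ on }[0,M+p].$$
For a second function $v\in\WW$ we use the letters $Q$ and $e_j$. Let $\hat P\in\spP_p^s$ have the same derivatives of order $0,\dots,p$ at $0$ as $P$. The $C^{p-1}$ condition at $0$ means that
\begin{equation}\label{eq:bstar}
u=\hat P+b_*\phi_p\quad\text{on }[0,1]
\end{equation}
for some number $b_*$. So $P$ determines $b_{-p},\dots,b_{-1}$, while the two end polynomials and $b_0,\dots,b_{M-1}$ are free. Thus $\dim\WW=M+2p$. Put $J_k:=\sum_{l=k}^p|P^{(l)}(0)|$. Linear functions belong to $\spP_p^s$, and so \eqref{eq:repro} gives
\begin{equation}\label{eq:ghost}
\begin{aligned}
b_j&=P(0)+\xi_jP'(0)+O(J_2),\qquad -p\le j<0,\\
b_0&=P(0)+\xi_0P'(0)+b_*+O(J_2).
\end{aligned}
\end{equation}

Let $-R=x_0<\dots<x_p=0$ and $\omega_0,\dots,\omega_p$ be the Gauss--Lobatto nodes and weights on $[-R,0]$. The rule is exact up to degree $2p-1$, and $\omega_p=R/(p(p+1))$.

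By Lemma~\ref{lem:h} and the Fej\'er--Riesz theorem, $h_{p-2}(\theta)=|q(\e^{\ii\theta})|^2$, where $q(z)=\sum_kq_kz^k$ is a real polynomial with $q_0>0$ and no zeros in $|z|\le1$. Put
$$\kappa:=q(0)q(1)>0,\qquad \sum_{k\ge0}\lambda_kz^k:=\frac{q(1)}{q(z)} .$$
Uniformly for $s\in S$, the number $\kappa$ is bounded above and away from zero, and $|\lambda_k|\le C\e^{-ck}$. Also $\sum_k\lambda_k=1$.

On $[0,1/2]$ the function $\phi_p''$ is increasing and comparable to $x^{p-2}$. Hence, for large $R$, there is a unique $\delta\in(0,1/2)$ with
\begin{equation}\label{eq:delta}
\omega_p\,\phi_p''(\delta)=\kappa ,
\end{equation}
and $\delta=O(R^{-1/(p-2)})$. By monotonicity, $\omega_p\phi_p'(\delta)\le\kappa$ and $\omega_p\phi_p(\delta)\le\kappa$.

\begin{definition}\label{def:points}
The \emph{collocation points} $\tau_1<\dots<\tau_{M+2p}$ are
$$x_1,\dots,x_{p-1},\quad\delta,\quad\xi_0,\dots,\xi_{M-1},$$
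followed by the mirror images of the first $p$ points. The \emph{coordinates} of $u\in\WW$, indexed in the same order, are $P(x_1),\dots,P(x_p),b_0,\dots,b_{M-1}$, followed by the $p$ corresponding values at the right end.
\end{definition}

The $\xi_j$ are Greville abscissae. For cubic polynomial splines, for example, $q=1$ and $\delta=12/R$. The points are then the two interior Gauss--Lobatto nodes, $12/R$, and the knots $2,3,\dots$

The following weights do not enter the collocation equations. They serve for the analysis and for preconditioning. Let $\ell_j:=-\sum_{k>j}\lambda_k$ for $0\le j\le R$, and $\ell_j:=0$ for $j>R$. For $v\in\WW$ define
$$T_{x_i}(v):=\omega_iQ(x_i),\qquad T_\delta(v):=\omega_pQ(0),\qquad T_{\xi_j}(v):=e_j+\ell_jQ(0)+\text{r.e.},$$
and symmetrically at the last $p$ points. Summing over all collocation points, we put
\begin{gather*}
\fm(u,v):=\sum_\tau u(\tau)T_\tau(v),\qquad \fc(u,v):=\sum_\tau u'(\tau)T_\tau(v),\\
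\fk(u,v):=-\sum_\tau u''(\tau)T_\tau(v).
\end{gather*}

\subsection{Approximate summation by parts}

Let $\bar b_j:=b_j$ for $0\le j<M$, $\bar b_j:=u(0)$ for $j<0$, and $\bar b_j:=u(M+p)$ for $j\ge M$. The slopes $\sigma_j(u):=\bar b_j-\bar b_{j-1}$ vanish unless $0\le j\le M$. Let $a_k:=\tilde\phi_{p-2}(k)$ be the Fourier coefficients of $h_{p-2}$. We define two inner products on $\WW$:
\begin{align*}
\fm_0(u,v)&:=\sum_{i=1}^p\omega_iP(x_i)Q(x_i)+\text{r.e.}+\sum_{i,j=0}^{M-1}\tilde\phi_p(i-j)\,b_je_i,\\
\fk_0(u,v)&:=\int_{-R}^0P'Q'+\text{r.e.}+\sum_{i,j=0}^Ma_{i-j}\,\sigma_j(u)\sigma_i(v).
\end{align*}
Their norms are denoted by $\|\cdot\|_0$ and $\|\cdot\|_1$. By Lemma~\ref{lem:h}, the two Toeplitz forms are uniformly equivalent to Euclidean ones. Scaling the end element and using $P(-R)=0$, we obtain
\begin{equation}\label{eq:scale}
\begin{gathered}
J_k\le CR^{-k-1/2}\|u\|_0,\qquad J_k\le CR^{1/2-k}\|u\|_1\qquad(k=0,1,2),\\
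|b_*|\le C\|u\|_1,\qquad \|u\|_1\le C\|u\|_0 .
\end{gathered}
\end{equation}
The bound for $b_*$ comes from \eqref{eq:ghost}.

\begin{lemma}\label{lem:sbp}
Let $\rho^+:=\max(\rho_p(s),0)$. For large $R$, $n\ge5R$ and $s\in S$, we can write $\fc=\fc_0+\fe$ with $\fc_0$ skew-symmetric, so that for all $u,v\in\WW$
\begin{align}
|(\fm-\fm_0)(u,v)|&\le CR^{-1/2}\|u\|_0\|v\|_0,\label{eq:m}\\
|(\fk-\fk_0)(u,v)|&\le C\bigl(R^{-1/2}+\delta+|h_{p-2}(0)-1|\bigr)\|u\|_1\|v\|_1,\label{eq:k}\\
|\fc_0(u,v)|&\le\bigl((1-\rho^+)^{-1/2}+CR^{-1/2}\bigr)\|u\|_1\|v\|_0,\label{eq:c}\\
|\fe(u,v)|&\le C\min\bigl\{R^{-1/2}\|u\|_1\|v\|_0,\ R^{1/2}\|u\|_0\|v\|_1\bigr\}.\label{eq:e}
\end{align}
\end{lemma}
\begin{proof}
From \eqref{eq:bstar} and \eqref{eq:delta},
\begin{equation}\label{eq:atdelta}
\begin{aligned}
\omega_p\bigl(u(\delta)-P(0)\bigr)&=O(|b_*|+RJ_1),\\
\omega_p\bigl(u'(\delta)-P'(0)\bigr)&=O(|b_*|+RJ_2),\\
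\omega_p\bigl(u''(\delta)-P''(0)\bigr)&=\kappa b_*+O(R\delta J_2).
\end{aligned}
\end{equation}
Let $\tilde\sigma_j:=b_j-b_{j-1}$ for $-p<j<M+p$, and $\tilde\sigma_j:=0$ otherwise. Then $\tilde\sigma_j=\sigma_j(u)$ for $0<j<M$, and \eqref{eq:ghost} gives
\begin{equation}\label{eq:slopes}
\tilde\sigma_j=P'(0)+O(J_2)\quad(-p<j<0),\qquad \tilde\sigma_0=P'(0)+b_*+O(J_2).
\end{equation}
Also $\tilde\sigma_j-\sigma_j(u)=O(J_1)$ for $j\le0$, and $\tilde\sigma_j=O(\|u\|_1)$ for all $j$.

\emph{The form $\fm$.} The contribution of the left end to $\fm-\fm_0$ is
$$\omega_pQ(0)\bigl(u(\delta)-P(0)\bigr)+Q(0)\sum_j\ell_ju(\xi_j)+\sum_{j<0\le i}\tilde\phi_p(i-j)b_je_i .$$
Here $Q(0)=O(R^{-1/2}\|v\|_0)$, $u(\xi_j)=O(\|u\|_0)$, $\sum_j|\ell_j|\le C$, and $b_j=O(J_0)$ for $j<0$. So \eqref{eq:m} follows from \eqref{eq:scale} and \eqref{eq:atdelta}.

\emph{The form $\fk$.} The quadrature rule, an integration by parts and \eqref{eq:atdelta} show that the points $x_1,\dots,x_{p-1},\delta$ contribute
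\begin{equation}\label{eq:kleft}
\int_{-R}^0P'Q'-Q(0)\bigl[P'(0)+\kappa b_*+O(R\delta J_2)\bigr].
\end{equation}
The recurrence for derivatives gives $-u''(\xi_i)=F_i-F_{i+1}$, where $F_i:=\sum_ja_{i-j}\tilde\sigma_j$. Summing by parts, we find that the points $\xi_i$ contribute
\begin{equation}\label{eq:kmid}
\sum_{i=0}^MF_i\sigma_i(v)+Q(0)\Bigl[\sum_{i\ge0}\lambda_iF_i+O(\e^{-cR}\|u\|_1)\Bigr]+\text{r.e.}
\end{equation}
We used $1+\ell_0=\lambda_0$ and $\ell_i-\ell_{i-1}=\lambda_i$ for $1\le i\le R$. The first sum equals the Toeplitz part of $\fk_0$, up to $O(J_1\|v\|_1)$ and a similar term at the right end.

Since $\sum_ka_kz^k=q(z)q(1/z)$, we have $\sum_{i\ge0}\lambda_ia_{i-j}=q(1)q_{-j}$ for every $j$, and this vanishes for $j>0$. By \eqref{eq:slopes},
$$\sum_{i\ge0}\lambda_iF_i=q(1)\sum_{k\ge0}q_k\tilde\sigma_{-k}=h_{p-2}(0)P'(0)+\kappa b_*+O(J_2).$$
The terms $\kappa b_*$ in \eqref{eq:kleft} and \eqref{eq:kmid} cancel, which is the purpose of \eqref{eq:delta}. What remains of $\fk-\fk_0$ at the left end is
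$$O(J_1\|v\|_1)+Q(0)\Bigl[(h_{p-2}(0)-1)P'(0)+O\bigl((1+R\delta)J_2+\e^{-cR}\|u\|_1\bigr)\Bigr].$$
Now $Q(0)=O(R^{1/2}\|v\|_1)$ and \eqref{eq:scale} give \eqref{eq:k}.

\emph{The form $\fc$.} Define
$$\fc_1(u,v):=\int_{-R}^0P'Q+\text{r.e.}+\sum_{i=0}^{M-1}e_i\sum_{j}\phi_{p-1}(\xi_{i-j})\sigma_j(u).$$
The quadrature rule is exact for $P'Q$ and $(P')^2$. We apply the Cauchy--Schwarz inequality to that rule, and Parseval's identity with \eqref{eq:rho} to the double sum. This gives
\begin{equation}\label{eq:c1}
|\fc_1(u,v)|\le(1-\rho^+)^{-1/2}\|u\|_1\|v\|_0 .
\end{equation}
The inner sum in $\fc_1$ equals $\sum_{j\in\ZZ}\tilde\phi_p'(i-j)\bar b_j$, and $\tilde\phi_p'$ is odd. Hence the terms with $0\le j<M$ cancel in the symmetric part, and
$$\fc_1(u,v)+\fc_1(v,u)=P(0)Q(0)+\sum_{i\ge0}\gamma_i\bigl(e_iP(0)+b_iQ(0)\bigr)+\text{r.e.},$$
where $\gamma_i:=\sum_{k>i}\tilde\phi_p'(k)$. Differentiating $\sum_jj\tilde\phi_p(x-j)=x$ at $0$ shows that $\sum_{i\ge0}\gamma_i=-1/2$. So, with $\psi(u):=\sum_{i\ge0}\gamma_i(b_i-P(0))=O(\|u\|_1)$,
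$$\fc_1(u,v)+\fc_1(v,u)=Q(0)\psi(u)+P(0)\psi(v)+\text{r.e.}$$
Consequently $\fc_0(u,v):=\fc_1(u,v)-[Q(0)\psi(u)+\text{r.e.}]$ is skew-symmetric, and \eqref{eq:c} follows from \eqref{eq:c1}.

Since $u'(\xi_i)=\sum_j\phi_{p-1}(\xi_{i-j})\tilde\sigma_j$, the contribution of the left end to $\fe=\fc-\fc_0$ is
$$Q(0)\Bigl[\psi(u)+\omega_p\bigl(u'(\delta)-P'(0)\bigr)+\sum_j\ell_ju'(\xi_j)\Bigr]+O\Bigl(J_1\sum_{i=0}^p|e_i|\Bigr).$$
It is bounded by $C\|u\|_1\bigl(|Q(0)|+R^{-1/2}\sum_{i=0}^p|e_i|\bigr)$. The last factor is at most $CR^{-1/2}\|v\|_0$. It is also at most $CR^{1/2}\|v\|_1$, because $e_i=Q(0)+O(\|v\|_1)$ for $i\le p$. Together with $\|u\|_1\le C\|u\|_0$, this proves \eqref{eq:e}.
\end{proof}

\section{The multivariate setting}\label{sec:mD}

On $\hat\Omega:=(0,1)^d$ we consider the problem
\begin{equation}\label{eq:pde}
Lu:=-\sum_{i,j=1}^dK_{ij}\partial_i\partial_ju+\sum_{i=1}^d\beta_i\partial_iu+\gamma u={\rm f},\qquad u|_{\partial\hat\Omega}=0,
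\end{equation}
for $u:\hat\Omega\to\RR^m$. The coefficients are real $m\times m$ matrices. We assume that $K_{ij}=K_{ji}$ is of class $C^1$ and that $\beta_i,\gamma,{\rm f}$ are continuous on $[0,1]^d$. Geometry maps are treated in Section~\ref{sec:geo}.

Fix $\bnu\in\NN^d$. In direction $i$ we use the mesh size $1/n_i$, with $n_i:=\nu_in$, and a parameter $s_i$. As in \cite{Roman}, there are two cases.
\begin{itemize}
\item \emph{The nested case:} $s_i=\bar s_i/n_i^2$ with $\bar s_i\in\RR$ fixed. This includes polynomial splines. We put $\rho_i:=0$ and $p_*:=p$.
\item \emph{The non-nested case:} $s_i>-\pi^2$ is fixed. We put $\rho_i:=\rho_p(s_i)$ and $p_*:=p-2$.
\end{itemize}

\subsection{Positivity of the symbol}

Let $m=1$, and let $K:=[K_{ij}]$ be positive definite. Denote by $h_{(i)},g_{(i)},f_{(i)}$ the symbols of degree $p$ and parameter $s_i$, evaluated at $\theta_i$. The non-nested symbol of \cite[Theorem 7.2]{Roman} is
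$$\sym_\bnu(x,\bftheta)=\prod_{k=1}^dh_{(k)}\Bigl[\sum_i\nu_i^2K_{ii}(x)\frac{f_{(i)}}{h_{(i)}}+\sum_{i\ne j}\nu_i\nu_jK_{ij}(x)\frac{g_{(i)}g_{(j)}}{h_{(i)}h_{(j)}}\Bigr].$$

\begin{theorem}\label{th:symbol}
Let $p\ge2$, fix $x$, and put $K^\rho:=K(x)-\diag(\rho_iK_{ii}(x))$.
\begin{enumerate}
\item If $K^\rho$ is positive definite, then for every $\bnu$ there is $c>0$ such that $\sym_\bnu(x,\bftheta)\ge c|\bftheta|^2$ on $[-\pi,\pi]^d$. This is always the case for hyperbolic GB-splines.
\item If $K^\rho$ has a negative eigenvalue, then $\sym_\bnu(x,\cdot)$ changes sign for some $\bnu\in\NN^d$. If $d\ge2$ and some $s_i$ is negative, this happens for some positive definite $K$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\eta_i:=\nu_ig_{(i)}/h_{(i)}$ and $z_i:=\nu_i^2f_{(i)}/h_{(i)}-(1-\rho_i)\eta_i^2\ge0$. The bracket in $\sym_\bnu$ equals $\eta^TK^\rho\eta+\sum_iK_{ii}z_i$. If $K^\rho$ is positive definite, this is at least $c\sum_if_{(i)}/h_{(i)}$. Part 1 then follows from Lemma~\ref{lem:h}, \eqref{eq:factor}, \eqref{eq:p2} and \eqref{eq:rhosign}.

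For part 2, take $\eta$ with non-zero entries and $\eta^TK^\rho\eta<0$. Choose $\theta_i$ so that $|\theta_i|$ nearly attains the infimum defining $\rho_i$ and $g_{(i)}$ has the sign of $\eta_i$. Put $\nu_i:=\eta_ih_{(i)}/g_{(i)}>0$. Then the $z_i$ are as small as we wish, and the bracket is negative. Rational approximation and homogeneity give an integer $\bnu$. On the other hand, $\sym_\bnu>0$ at $(\pi,0,\dots,0)$. For the last assertion, take $K$ close to the matrix whose entries are all $1$, and use \eqref{eq:rhosign}.
\end{proof}

\subsection{Stability and convergence}

In direction $i$ we use the space and the points of Section~\ref{sec:1D}, with $n_i$, $s_i$ and
$$R_i:=R^{\,i}$$
in place of $n$, $s$ and $R$, mapped affinely to $[0,1]$. Let $\WW_n\subset H_0^1(\hat\Omega)^m$ be the tensor-product space, and let $\btau_\kk$ be the tensor-product points. The method is to find $u_n\in\WW_n$ such that
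\begin{equation}\label{eq:coll}
(Lu_n)(\btau_\kk)={\rm f}(\btau_\kk)\qquad\text{for all }\kk .
\end{equation}
This is a square system. We denote its matrix, in the coordinates of Definition~\ref{def:points}, by $A_n$.

Let $y$ and $z$ be the coordinate vectors of $u,v\in\WW_n$. Let $T$ be the tensor product of the matrices that map coordinates to the weights $T_\tau$. Let $D_i$ be $n_i$ times the backward difference in direction $i$, applied to a vector extended by zero. We put
$$(y,z):=\frac1{n_1\cdots n_d}\sum_\kk y_\kk\cdot z_\kk,\qquad |y|_0^2:=(y,y),\qquad |y|_1^2:=\sum_i|D_iy|_0^2,$$
and $a_n(u,v):=(A_ny,Tz)$. For a function $g$, we write $g(\btau)$ for the vector of its values at the collocation points.

For fixed $R$, in one variable, the three quantities $\|u\|_0$, $\|u\|_{L^2}$ and the Euclidean norm of the coordinates are equivalent, uniformly in $n$. So are $\|u\|_1$, $\|u'\|_{L^2}$ and the Euclidean norm of the differences of the coordinates. This follows from \eqref{eq:ghost} and local linear independence, applied to $u$ and to $u'$. Such equivalences tensorize, so
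\begin{equation}\label{eq:equiv}
|y|_0\simeq\|u\|_{L^2},\qquad |y|_1\simeq\|u\|_{H^1}.
\end{equation}

Our ellipticity assumption is that, for some $\mu>0$ and all $x\in[0,1]^d$, $\eta\in\RR^d$, $\zeta\in\RR^m$,
\begin{equation}\label{eq:E}
\sum_{i,j}\eta_i\eta_j\,\zeta\cdot K_{ij}(x)\zeta-\sum_i\rho_i\eta_i^2\,\zeta\cdot K_{ii}(x)\zeta\ge\mu|\eta|^2|\zeta|^2 .
\end{equation}
In the nested case, and in the hyperbolic non-nested case with $p\ge4$, all $\rho_i$ vanish. Then \eqref{eq:E} is just the Legendre--Hadamard condition.

\begin{theorem}\label{th:main}
Let $d\ge1$. Let $p\ge3$ in the nested case and $p\ge4$ in the non-nested case. Assume \eqref{eq:E}, and assume that $u=0$ is the only solution of $Lu=0$ in $H_0^1(\hat\Omega)^m$. There is $R_0$, depending only on $p$, $d$, $\bnu$, the phases, $\mu$ and $\max\|K_{ij}\|$, with the following property. For every integer $R\ge R_0$ there are $n_0$ and $c,C>0$ such that, for $n\ge n_0$:
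\begin{enumerate}
\item The matrix $A_n$ is invertible, and for all $u\in\WW_n$
\begin{equation}\label{eq:infsup}
c\|u\|_{H^1}\le\sup_{0\ne v\in\WW_n}\frac{a_n(u,v)}{\|v\|_{H^1}}\le C\|u\|_{H^1}.
\end{equation}
In particular, $\|u_n\|_{H^1}\le C|{\rm f}(\btau)|_0$.
\item For every continuous ${\rm f}$, the solutions $u_n$ of \eqref{eq:coll} converge in $H^1$ to the weak solution $u$ of \eqref{eq:pde}.
\item If $u\in C^{p+2}([0,1]^d)^m$, then
$$\|u-u_n\|_{H^1}\le Cn^{-r}\|u\|_{C^{p+2}},\qquad r:=2\lfloor p_*/2\rfloor .$$
\end{enumerate}
\end{theorem}

The weak solution exists by G\aa rding's inequality and the Fredholm alternative. The uniqueness assumption holds for scalar equations with $\gamma\ge0$, by the maximum principle. It holds for linear elasticity by Korn's inequality.

We prove the theorem through four lemmas. The first one is where the different lengths $R_i$ are used.

\begin{lemma}\label{lem:frozen}
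There is $R_0$ as in Theorem~\ref{th:main} such that, for $R\ge R_0$ and large $n$, the following holds. If $L$ has constant coefficients $K_{ij}=K_{ij}(x)$ and no lower order terms, then $a_n(u,u)\ge c|y|_1^2$, with $c>0$ independent of $n$ and $x$.
\end{lemma}
\begin{proof}
We work in mesh units. This replaces $K_{ij}$ by $\nu_i\nu_jK_{ij}$, and it preserves \eqref{eq:E} because $\nu_i\ge1$. Give $\WW_n$ the inner product $\langle\cdot,\cdot\rangle$ obtained by tensorizing the forms $\fm_0$, with norm $\|\cdot\|$. In direction $i$, represent the forms $\fk_0,\fc_0,\fe$ by operators $\Lambda_i^2,C_i,E_i$, where $\Lambda_i$ is symmetric positive definite. Operators in different directions commute with each other and with the $K_{ij}$.

We have $0\le\rho_i<1$. Moreover $\rho_p(s_i)\to\rho_i$, and $h_{p-2}(0)\to1$ in each direction, as $n\to\infty$. So, given $\varepsilon>0$, Lemma~\ref{lem:sbp} shows the following for large $R$ and $n$. The form $\fm$ is represented by $I+O(\varepsilon)$, the form $\fk$ by $\Lambda_i(I+O(\varepsilon))\Lambda_i$, and $C_i^T=-C_i$. Furthermore
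\begin{gather*}
\vartheta_i\|C_iu\|^2\le\|\Lambda_iu\|^2,\qquad \vartheta_i:=(1-\varepsilon)(1-\rho_i),\\
\|E_iu\|\le CR_i^{-1/2}\|\Lambda_iu\|,\qquad \|E_i^Tu\|\le CR_i^{1/2}\|\Lambda_iu\| .
\end{gather*}
Here and in the rest of this proof, the constants are independent of $R$.

The term $-K_{ii}\partial_i^2$ contributes $\langle K_{ii}\Lambda_iu,\Lambda_iu\rangle+O(\varepsilon)\|\Lambda_iu\|^2$. For $i<j$, the term $-K_{ij}\partial_i\partial_j$ contributes
$$-\langle K_{ij}\mathcal M(C_i+E_i)(C_j+E_j)u,u\rangle,$$
where $\mathcal M=I+O(\varepsilon)$ acts in the other directions. In the product $C_iE_j$ we move $C_i$ to the second argument, and in $E_iC_j$ we move $C_j$. Both terms are $O(R^{-1/2})\|\Lambda_iu\|\|\Lambda_ju\|$. For the product of the two errors,
$$|\langle K_{ij}\mathcal ME_ju,E_i^Tu\rangle|\le C(R_i/R_j)^{1/2}\|\Lambda_iu\|\|\Lambda_ju\|,$$
and $R_i/R_j\le1/R$. Put $Z_i:=\Lambda_i^2-\vartheta_iC_i^TC_i\ge0$. Up to an error $O(\varepsilon+R^{-1/2})\sum_i\|\Lambda_iu\|^2$, the whole form is therefore
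$$\Bigl[\sum_{i,j}\langle K_{ij}C_ju,C_iu\rangle-\sum_i\rho_i\langle K_{ii}C_iu,C_iu\rangle\Bigr]+\sum_i\langle K_{ii}Z_i^{1/2}u,Z_i^{1/2}u\rangle .$$

The $C_i$ are commuting skew-symmetric operators. After complexification they have a common orthonormal eigenbasis, with eigenvalues $\ii\eta_i$. Expand $u$ in this basis, and apply \eqref{eq:E} to the real and imaginary parts of each coefficient. This shows that the bracket is at least $\mu\sum_i\|C_iu\|^2$. Condition \eqref{eq:E} also gives $\zeta\cdot K_{ii}\zeta\ge\mu|\zeta|^2$. Since $\vartheta_i\le1$, the displayed expression is at least $\mu\sum_i\|\Lambda_iu\|^2$. Choosing $\varepsilon$ small and $R$ large, and then using the norm equivalences, we obtain the claim.
\end{proof}

From now on $R\ge R_0$ is fixed, and constants may depend on it.

\begin{lemma}\label{lem:garding}
For large $n$ and all $u,v\in\WW_n$,
$$|a_n(u,v)|\le C|y|_1|z|_1,\qquad a_n(u,u)\ge c|y|_1^2-C|y|_0^2 .$$
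\end{lemma}
\begin{proof}
Call a matrix \emph{local} if its entries and its bandwidth in each direction are bounded independently of $n$. In one variable and in mesh units, let $B^{(k)}$ map the coordinates of $u$ to the values $u^{(k)}(\tau)$, and let $\nabla$ be the backward difference. The matrices $B^{(k)}$ and $T^TB^{(k)}$ are banded Toeplitz matrices, whose symbol vanishes to order at least $k$ at $0$, plus two corner blocks of bounded size. A corner block factors through $\nabla$ on either side or on both sides, because a coordinate near an end is a sum of boundedly many differences. Hence $B^{(1)}$, $B^{(2)}$ and $T^TB^{(1)}$ have the form $X\nabla$ with $X$ local. Also $T^TB^{(1)}=\nabla^TX'$ and $T^TB^{(2)}=\nabla^TX''\nabla$ with $X',X''$ local.

Let $B_{ij}$ and $B_i$ be the collocation matrices of $-\partial_i\partial_j$ and $\partial_i$ on $\hat\Omega$. Taking tensor products, we get
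\begin{equation}\label{eq:local}
B_i=X_iD_i,\qquad B_{ij}=nX_{ij}D_j,\qquad T^TB_{ij}=D_i^TS_{ij}D_j,
\end{equation}
with $X_i,X_{ij},S_{ij}$ local. For a function $a$, let $[a]$ denote multiplication by its values at the collocation points; for the one extra index of a difference we use the endpoint of the interval. Neighbouring points are $O(1/n)$ apart. So, if $a$ is of class $C^1$, the commutator of $[a]$ with a local matrix has norm $O(1/n)$, and $D_i[a]-[a]D_i$ has bounded norm. Commuting $[K_{ij}]$ with $T^T$ and then with $D_i^T$, we obtain
\begin{equation}\label{eq:div}
a_n(u,v)=\sum_{i,j}\bigl([K_{ij}]S_{ij}D_jy,D_iz\bigr)+O(|y|_1|z|_0).
\end{equation}
This proves the first bound.

Given $\varepsilon>0$, take finitely many smooth functions $\chi_l$ with $\sum_l\chi_l^2=1$ on $[0,1]^d$, and points $x^l$, such that $\|K_{ij}-K_{ij}(x^l)\|\le\varepsilon$ on the support of $\chi_l$. In \eqref{eq:div} with $z=y$, replace $K_{ij}$ by $\sum_l\chi_l^2K_{ij}(x^l)$. This costs at most $C\varepsilon|y|_1^2$. Next commute the factors $\chi_l$, using $|y|_1\le Cn|y|_0$. We get
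\begin{multline*}
a_n(u,u)\ge\sum_l\sum_{i,j}\bigl(K_{ij}(x^l)S_{ij}D_j[\chi_l]y,D_i[\chi_l]y\bigr)\\
-C\varepsilon|y|_1^2-C_\varepsilon|y|_1|y|_0 .
\end{multline*}
By \eqref{eq:local} and Lemma~\ref{lem:frozen}, the $l$-th term is at least $c|[\chi_l]y|_1^2$. Moreover $\sum_l|[\chi_l]y|_1^2\ge|y|_1^2-C_\varepsilon|y|_1|y|_0$. A small $\varepsilon$ and Young's inequality complete the proof.
\end{proof}

\begin{lemma}\label{lem:weak}
Let $g$ be continuous on $[0,1]^d$. Then, uniformly for $v\in\WW_n$,
\begin{equation}\label{eq:quad}
(g(\btau),Tz)=\int_{\hat\Omega}g\cdot v+o(1)|z|_0 .
\end{equation}
Moreover, let $w_n\in\WW_n$ converge weakly to $w$ in $H_0^1$. Let $\varphi\in C_c^\infty(\hat\Omega)^m$, and let $v_n$ have coordinates $\varphi(\btau)$. Then $a_n(w_n,v_n)\to\langle Lw,\varphi\rangle$.
\end{lemma}
\begin{proof}
The basis function associated with the coordinate $\kk$ is bounded and supported within $O(1/n)$ of $\btau_\kk$. Except for $O(n^{d-1})$ indices, it is a cardinal GB-spline of integral $1/(n_1\cdots n_d)$, and $(Tz)_\kk=z_\kk$. The exceptional indices contribute $O(n^{-1/2})|z|_0$. Uniform continuity of $g$ gives \eqref{eq:quad}.

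For large $n$, $T\varphi(\btau)=\varphi(\btau)$. So $a_n(w_n,v_n)$ is a sum of terms $\pm(\psi(\btau),(\partial^\iota w_n)(\btau))$ with multi-indices $|\iota|\le2$. The function $\psi$ has compact support; it is continuous, and of class $C^1$ when $|\iota|=2$. By \eqref{eq:local}, such a term is bounded by $C\|\psi\|_{C^0}\|w_n\|_{H^1}$, or by $C\|\psi\|_{C^1}\|w_n\|_{H^1}$ when $|\iota|=2$. By density, we may thus assume that $\psi$ is smooth.

Near the support of $\psi$ the collocation matrices are Toeplitz. Their symbols satisfy $h_p(0)=1$, $g_p'(0)=-1$ and $f_p''(0)=2h_{p-2}(0)\to2$. Hence the transposed collocation matrix of $\partial^\iota$ maps $\psi(\btau)$ to $(-1)^{|\iota|}(\partial^\iota\psi)(\btau)+o(1)$, uniformly. By \eqref{eq:quad}, the term converges to $\pm(-1)^{|\iota|}\int\partial^\iota\psi\cdot w$, as required.
\end{proof}

\begin{lemma}\label{lem:approx}
Let $u\in C^{p+2}([0,1]^d)^m$ vanish on $\partial\hat\Omega$. There is $\Pi u\in\WW_n$ such that, for all $z$,
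\begin{align*}
\|u-\Pi u\|_{H^1}&\le Cn^{-r}\|u\|_{C^{p+2}},\\
\bigl|\bigl((L(u-\Pi u))(\btau),Tz\bigr)\bigr|&\le Cn^{-r}\|u\|_{C^{p+2}}|z|_1 .
\end{align*}
\end{lemma}
\begin{proof}
We start in one variable and in mesh units. Since $w_p$ is even and $w_p(0)=1$, there is an even sequence $(\varpi_k)_{|k|\le\lfloor p/2\rfloor}$ with $w_p(\theta)\sum_k\varpi_k\e^{\ii k\theta}=1+O(\theta^{p+1})$. For a continuous function $w$, define $\Pi w\in\VV$ as follows. Its end polynomials interpolate $w$ at the $p+1$ Gauss--Lobatto nodes, and $b_j:=\sum_k\varpi_kw(\xi_j+k)$ for $0\le j<M$. This operator is local and bounded, and it preserves the values at the endpoints. By \eqref{eq:repro}, it reproduces polynomials of degree at most $p-2$, and of degree at most $p$ if $s=0$.

There are only finitely many local configurations, and they depend smoothly on $s$. So, for $l\in\{p-1,p\}$, the error of $\Pi$ on $(x-\bar x)^l$ and its first two derivatives are $O(|s|)$ at $\bar x$. In the nested case this is $O(n^{-2})$. After scaling to $[0,1]$, Taylor expansion gives, in both cases,
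\begin{equation}\label{eq:qi}
\|(w-\Pi w)^{(k)}\|_\infty\le Cn^{k-l}\|w\|_{C^l},\qquad k\le2,\quad k\le l\le p_*+1 .
\end{equation}
Let $\tau$ be a collocation point at distance at least $C/n$ from the ends. Locally, $\Pi$ commutes with the reflection about $\tau$. Hence odd Taylor terms do not contribute to $(w-\Pi w)''(\tau)$. For even $p$, one more term of the expansion gives $|(w-\Pi w)''(\tau)|\le Cn^{-p_*}\|w\|_{C^{p_*+2}}$. For either parity, this quantity is therefore $O(n^{-r})$.

In $d$ variables we put $\Pi:=\Pi_1\cdots\Pi_d$ and use
$$I-\Pi=\sum_i\Pi_1\cdots\Pi_{i-1}(I-\Pi_i).$$
By \eqref{eq:qi}, each $\Pi_i$ is bounded in $C^k$ for $k\le2$. It follows that $u-\Pi u$, its first derivatives and its mixed second derivatives are $O(n^{-p_*})$. The pure second derivatives are $O(n^{-r})$ at the collocation points outside a boundary layer of width $C/n$, and $O(n^{1-r})$ inside it. The layer has measure $O(1/n)$. By summing differences from the boundary, the restriction of $Tz$ to the layer has $|\cdot|_0$-norm $O(n^{-1}|z|_1)$. So the layer contributes only $O(n^{-r-1/2})|z|_1$.
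\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The upper bound in \eqref{eq:infsup} follows from Lemma~\ref{lem:garding} and \eqref{eq:equiv}. Suppose that the lower bound fails. Then, along a subsequence, there are $w_n\in\WW_n$ with $\|w_n\|_{H^1}=1$ for which the supremum tends to zero. We may assume that $w_n\to w$ weakly in $H_0^1$ and strongly in $L^2$. Lemma~\ref{lem:weak} gives $Lw=0$, so $w=0$. But then Lemma~\ref{lem:garding} gives
$$c\le a_n(w_n,w_n)+C\|w_n\|_{L^2}^2\to0,$$
a contradiction. This proves \eqref{eq:infsup}. In particular the square matrix $A_n$ is injective, and part 1 follows.

For part 3, note that $a_n(u_n-\Pi u,v)=((L(u-\Pi u))(\btau),Tz)$. Now apply \eqref{eq:infsup} and Lemma~\ref{lem:approx}.

For part 2, let $w\in C_c^\infty(\hat\Omega)^m$, and let $w_n$ solve \eqref{eq:coll} with the continuous right-hand side $Lw$. By part 3, $w_n\to w$ in $H^1$. By \eqref{eq:infsup} and \eqref{eq:quad},
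$$\limsup_n\|u_n-w_n\|_{H^1}\le C\|{\rm f}-Lw\|_{H^{-1}}\le C\|u-w\|_{H^1}.$$
Since $w$ can be taken arbitrarily close to $u$, we conclude that $u_n\to u$.
\end{proof}

\begin{corollary}\label{cor:solver}
Under the assumptions of Theorem~\ref{th:main}, let $\Delta_n:=\sum_iD_i^TD_i$ be the finite difference Dirichlet Laplacian on the index grid. For $n\ge n_0$, all singular values of $\Delta_n^{-1/2}T^TA_n\Delta_n^{-1/2}$ lie in an interval $[c,C]$, with $c>0$ and $C$ independent of $n$.
\end{corollary}
\begin{proof}
This is \eqref{eq:infsup}, rewritten with \eqref{eq:equiv}.
\end{proof}

So the conjugate gradient method for the normal equations of the preconditioned system converges at a rate independent of $n$. Each step costs $O(n^d\log n)$ operations, because the sine transform diagonalizes $\Delta_n$.

\subsection{Instability beyond the threshold}

\begin{theorem}\label{th:unstable}
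Consider the non-nested case with $p\ge4$, $m=1$, $d\ge2$ and $K$ positive definite. Assume that $K^\rho$ has a negative eigenvalue at some point. Then there is $\bnu\in\NN^d$ with the following property. For every $\varepsilon>0$ there are non-zero combinations $u_n$ of cardinal GB-splines, supported in a fixed compact subset of $\hat\Omega$, such that for large $n$
$$|((Lu_n)(\btau),z)|\le\varepsilon\|u_n\|_{H^1}|z|_1\qquad\text{for all }z .$$
Hence the lower bound in \eqref{eq:infsup} fails for every closure that only modifies a bounded number of layers of elements and points next to the boundary.
\end{theorem}
\begin{proof}
By continuity, we may take the point $\bar x$ in $\hat\Omega$. By Theorem~\ref{th:symbol}, $\sym_\bnu(\bar x,\cdot)$ changes sign for some $\bnu$. The punctured torus is connected, so $\sym_\bnu(\bar x,\bftheta)=0$ for some $\bftheta\ne0$. Take $0\ne\chi\in C_c^\infty(\hat\Omega)$, supported where $|\sym_\bnu(\cdot,\bftheta)|\le\varepsilon$. Put $\Theta_\kk:=\e^{\ii\kk\cdot\bftheta}$, and let $u_n$ have coefficients $\chi(\btau_\kk)\Theta_\kk$. For large $n$ we have $\|u_n\|_{H^1}\ge cn\|\chi\|_{L^2}$, with $c$ independent of $\chi$. Taylor expansion gives
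$$(Lu_n)(\btau_\kk)=\Theta_\kk\bigl[n^2\sym_\bnu(\btau_\kk,\bftheta)\chi(\btau_\kk)+n\psi(\btau_\kk)+O(1)\bigr],$$
where $\psi$ is continuous, compactly supported and independent of $n$.

Choose $i$ with $\e^{\ii\theta_i}\ne1$. For $g\in C_c^1(\hat\Omega)$, summation by parts in direction $i$ gives
$$|(g(\btau)\Theta,z)|\le\frac Cn\Bigl(\bigl(\|g\|_{L^2}+o(1)\bigr)|z|_1+|((\partial_ig)(\btau)\Theta,z)|\Bigr).$$
In particular the left side is $o(1)|z|_1$, and by uniform approximation the same is true for every $g\in C_c(\hat\Omega)$. Applying this fact to $\partial_ig$, we may drop the last term in the display. Therefore
$$|((Lu_n)(\btau),z)|\le\bigl(Cn\varepsilon\|\chi\|_{L^2}+o(n)\bigr)|z|_1 .$$
It remains to take the real or the imaginary part of $u_n$, whichever has the larger norm, and to rename $\varepsilon$.
\end{proof}

\subsection{Use of a geometry map}\label{sec:geo}

Let ${\bf G}$ be a $C^2$ diffeomorphism of $[0,1]^d$ onto the closure of a physical domain $\Omega$, with Jacobian matrix $J_{\bf G}$. Collocating an equation on $\Omega$ at the points ${\bf G}(\btau_\kk)$, with trial functions $u\circ{\bf G}^{-1}$, is the same as collocating the transformed equation on $\hat\Omega$. Its leading coefficients are
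$$\hat K_{ij}=\sum_{k,l}(J_{\bf G}^{-1})_{ik}(J_{\bf G}^{-1})_{jl}\,K_{kl}({\bf G}),$$
which are of class $C^1$, and its other coefficients are continuous. The Legendre--Hadamard condition and uniqueness are preserved by the transformation. So all the results of this section hold on $\Omega$, with $\hat K$ in place of $K$ and with the regularity in Theorem~\ref{th:main}(3) required of $u\circ{\bf G}$.

\begin{remark}
The trigonometric threshold has a geometric meaning. Take the Laplacian in the plane and $s_1=s_2=-\alpha^2$, and let $\vartheta$ be the angle between the parameter lines. Then $\hat K^\rho$ is positive definite exactly when
$$|\cos\vartheta|<1-\rho_p(-\alpha^2).$$
For $p=2$, where only Theorem~\ref{th:symbol} applies, this reads $\alpha/2<\vartheta<\pi-\alpha/2$.
\end{remark}

\section{Conclusions}\label{sec:concl}

The multivariate symbol of non-nested GB-spline collocation is governed by the sign of $f_ph_p-g_p^2$. This sign makes the hyperbolic symbol positive in all cases, and it produces a threshold in the trigonometric case. The same inequality is the compatibility condition needed for an energy estimate. With one long element and $p$ modified points at each end, it yields a square collocation method that is stable and convergent for Dirichlet problems in any dimension, under the assumptions of Theorem~\ref{th:main}, together with a preconditioner that is optimal with respect to the mesh size.

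Several questions are left open. The proof takes the lengths $R_i$ large and different in each direction, and we do not know how small they can be in practice. We have not treated Neumann conditions, multi-patch domains or robustness with respect to $p$. Our argument also does not decide whether the unmodified Greville scheme on open uniform knots is stable.

\end{document}
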